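# Testing Approximate Nearest Neighbor Graphs: Tight Bounds from the Approximate Degree of AND

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-nearest neighbor ($k$-NN) graph joins each of $n$ points in $\mathbb R^\delta$ to the $k$ points closest to it. Fichtenberger and Rohde showed that, for fixed parameters, testing this property takes $\Theta(\sqrt n)$ queries. They asked what can be achieved if mild defects count less than severe ones. We show that the $\sqrt n$ bound breaks down once mild defects are tolerated, and we determine what replaces it. If edges may be too long by a fixed factor $c>1$, then in every fixed dimension and for all but finitely many $\epsilon$, the query complexity of $\epsilon$-testing is $\Theta(n^{D/(D+1)})$, where $D$ is the $(\epsilon/2)$-approximate degree of the AND of $k$ bits. For $k=10$ and $\epsilon=0.01$, this is $\Theta(n^{8/9})$, even on a line. With one-sided error, it is $\Theta(n^{k/(k+1)})$. If edges are instead weighted by the rank of their endpoint, we obtain a similar staircase of exponents. Its steps are located up to a relative error exponentially small in $\delta$, and for bounded weights the dependence on $\delta$ is also tight.

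## 1 Introduction

Nearest neighbor graphs of large data sets are usually computed by approximation algorithms or heuristics. One would like to check the output without computing the true neighbors. Fichtenberger and Rohde [8] cast this task as property testing. Their tester accepts every exact $k$-NN graph and, with probability $2/3$, rejects every graph in which an $\epsilon$-fraction of the edges must be changed. It makes $O(\sqrt n\,k^2\psi_\delta/\epsilon^2)$ queries, where $\psi_\delta$ is the kissing number of $\mathbb R^\delta$. They also showed that the dependence on $n$ is optimal.

Such a tester may reject a graph whose only defects are harmless. The conclusion of [8] therefore asks about context-sensitive distances, under which an edge to the $(k+1)$-st neighbor matters much less than an edge to the $k^2$-th. We study this question in the same oracle model, for graphs of out-degree $k$, under two criteria.

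* **Ratio criterion.** Fix $c>1$. An edge $(v,u)$ is *tolerated* if its length is at most $c$ times the distance from $v$ to its $k$-th nearest neighbor. Tolerated edges cost $0$, and all others cost $1$. One minus the average cost is the approximate recall used in ANN-Benchmarks [1].
* **Rank criterion.** Fix an integer $s\ge0$ and a nondecreasing function $w:\mathbb N\to[0,\infty)$, not identically zero, with $w(k+s)=0$. An edge to the $r$-th nearest neighbor costs $w(r)$. It is *tolerated* if $r\le k+s$.

A graph is *valid* if all its edges are tolerated. It is *$\epsilon$-far* if their average cost is at least $\epsilon$. Under the ratio criterion, this is the usual edit distance, since exactly the edges of cost $1$ must be redirected.

**Main Results.** We treat both criteria together by setting

$$s=k-1,\quad f(x)=\mathbf 1[x\ge k]\quad\text{(ratio)},\qquad\qquad f(x)=\frac1k\sum_{i=1}^k w(i+x)\quad\text{(rank)}.$$

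For $0\le m\le s$ and an integer $t>s$, let $P_m(t)$ be the largest value at $t$ of a polynomial of degree at most $m$ that maps $\{0,\dots,s\}$ into $[0,1]$. Define thresholds $\epsilon_0\ge\dots\ge\epsilon_s>\epsilon_{s+1}=0$ and query bounds $Q_1,\dots,Q_{s+1}$ by

$$\epsilon_m=\sup_{t>s}\frac{f(t)}{P_m(t)},\qquad Q_m=\min\Big\{n,\ n^{m/(m+1)}+n^{1-1/m}\psi_\delta^{1/m}\Big\}.$$

Throughout, $k$, $\epsilon$ and the criterion are fixed, and $n$ is sufficiently large. Hidden constants do not depend on $\delta$ unless we fix it.

**Theorem 1.** *Let $1\le m\le s+1$ and $\epsilon>\epsilon_m$. If the costs are bounded, there is an $\epsilon$-tester that makes $O(Q_m)$ queries. If $w$ is unbounded, $w(r)=o(r)$ and $\delta$ is fixed, there is one that makes $O(n^{m/(m+1)}+w(n-1))$ queries. For $m=s+1$, these testers have one-sided error.*

Our main result is a matching lower bound. Let $\tau_\delta$ be the maximum number of unit vectors in $\mathbb R^\delta$ with pairwise distances greater than $1$. Put $\lambda_\delta=\tau_\delta/(\tau_\delta+k+1)$, which tends to $1$ exponentially fast in $\delta$.

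**Theorem 2.** *Let $1\le m\le s+1$. The following bounds hold for adaptive testers in every dimension $\delta\ge1$.*

*(a) Ratio criterion. If $\epsilon<\epsilon_{m-1}$, every $\epsilon$-tester needs $\Omega(n^{m/(m+1)})$ queries. If $\epsilon<1$, every one-sided $\epsilon$-tester needs $\Omega(n^{k/(k+1)})$ queries.*

*(b) Rank criterion. If $\epsilon<\lambda_\delta\epsilon_{m-1}$, every $\epsilon$-tester needs $\Omega(Q_m)$ queries. If $\epsilon<\lambda_\delta\epsilon_0$, every one-sided $\epsilon$-tester needs $\Omega(Q_{s+1})$ queries. If $w$ is unbounded, then $\Omega(\min\{n,w(n-1)\})$ queries are needed for every $\epsilon>0$.*

For the ratio criterion, the thresholds are classical quantities. Let $D$ be the least degree of a real polynomial that is within $\epsilon/2$ of the AND function at every point of $\{0,1\}^k$.

**Corollary 3.** *Fix $k$, $\delta$ and $c>1$. For all $\epsilon\in(0,1)$ with at most $k-1$ exceptions, the query complexity under the ratio criterion is $\Theta(n^{D/(D+1)})$. With one-sided error, it is $\Theta(n^{k/(k+1)})$ for all $\epsilon\in(0,1)$.*

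It is known that $D=\Theta(\sqrt{k\log(1/\epsilon)})$ for $2^{1-k}\le\epsilon\le2/3$ [3]. In this range, the exponent is $1/2$ at $c=1$ and jumps to $1-\Theta(1/\sqrt{k\log(1/\epsilon)})$ for every $c>1$.

**Related Work.** The closest work is [8]. We keep its use of two vertex samples and its kissing number argument, and our hub gadget adapts its dimension-dependent construction. Other sublinear algorithms test Euclidean minimum spanning trees [2, 6] or estimate the total length of a metric $k$-NN graph [7]. We know of no earlier lower bound beyond $\sqrt n$ for either criterion in fixed dimension.

Our lower bound uses moment matching, following Raskhodnikova, Ron, Shpilka and Smith [13]; see also Valiant [14]. With this method, Hellweg and Sohler [9] (for $j=3$) and Peng and Wang [12] proved $\Omega(n^{1-1/j})$ bounds for testing that a sequence contains no value $j$ times, and that a digraph contains no $j$-star. The construction in [12] works for a proximity parameter exponentially small in $j$. It corresponds to the last step of our staircase, whereas we determine every step. Estimating local counts from partial observations is the idea behind the testers in [5, 9]. Wu and Yang [15] use polynomial approximation on the integers to estimate the number of distinct elements.

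## 2 Preliminaries

The input is a digraph on $V=[n]$ whose vertices have coordinates in $\mathbb R^\delta$. Every vertex $v$ has a set $N(v)\subseteq V\setminus\{v\}$ of exactly $k$ out-neighbors. A query returns the coordinates of a vertex or the label of its $i$-th out-neighbor. To define ranks, we order the other vertices by distance from $v$, with members of $N(v)$ first among ties. The *cost of a vertex* is the average cost of its $k$ edges.

An *$\epsilon$-tester* accepts valid graphs and rejects $\epsilon$-far graphs, each with probability at least $2/3$. It is *one-sided* if it always accepts valid graphs.

**Definition 4 (witness).** Let $\operatorname{len}(v)$ be the length of the longest edge of $v$. The set $W_v$ of *witnesses* of $v$ is

* $\{u\ne v:\operatorname{dist}(v,u)<\operatorname{len}(v)/c\}$ under the ratio criterion,
* $\{u\notin N(v)\cup\{v\}:\operatorname{dist}(v,u)<\operatorname{len}(v)\}$ under the rank criterion.

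We write $x_v=|W_v|$.

Under both criteria, all edges of $v$ are tolerated if and only if $x_v\le s$, and the cost of $v$ is at most $f(x_v)$. Moreover, $f(x_v)\le f^*$, where $f^*=1$ for the ratio criterion and $f^*=w(n-1)$ for the rank criterion.

The following consequence of Chebyshev's alternation theorem supplies both the tester and the hard instances.

**Lemma 5.** *Let $0\le m\le s$. A single polynomial attains the maximum $P_m(t)$ for all $t>s$, and we denote it by $P_m$. It has degree $m$ and a positive leading coefficient, and it is nondecreasing on $[s,\infty)$. For every integer $t>s$, there are distributions $\mu$ on $\{0,\dots,s\}$ and $\nu$ on $\{0,\dots,s\}\cup\{t\}$ that have the same first $m$ moments and satisfy $\nu(t)=1/P_m(t)$.*

*Proof.* For $m=0$, take $P_0=1$ and point masses at $0$ and $t$. For $m\ge1$, let $e$ be a monic polynomial of degree $m$ that minimizes $\|e\|=\max_{x\in\{0,\dots,s\}}|e(x)|$. This minimum is positive. By the alternation theorem [4, Ch. 3], $e$ takes the values $\pm\|e\|$ with alternating signs at some integers $0\le y_0<\dots<y_m\le s$. All $m$ roots of $e$ thus lie below $y_m$, so $e$ is positive and increasing on $[y_m,\infty)$. Put $P=(1+e/\|e\|)/2$.

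Fix $t>s$. Lagrange interpolation gives numbers $L_i$ of sign $(-1)^{m-i}$ with $\sum_iL_i=1$ such that

$$R(t)=\sum_{i=0}^mL_iR(y_i)\qquad\text{whenever }\deg R\le m.\tag{1}$$

If $R$ maps $\{0,\dots,s\}$ into $[0,1]$, then $R(t)\le\sum_{L_i>0}L_i=P(t)$. Hence $P(t)=P_m(t)$.

Put $\mu(y_i)=L_i/P(t)$ when $L_i>0$. Put $\nu(y_i)=-L_i/P(t)$ when $L_i<0$, and $\nu(t)=1/P(t)$. These are probability distributions, and their moments agree by (1). ∎

Next we bound how often a witness can be shared. The argument is the $k$-reducing procedure of [8].

**Lemma 6.** *The sets $W_v$ can be ordered so that, for every $\ell\ge1$, each vertex is among the first $\ell$ elements of at most $(\ell+k)\psi_\delta$ of them.*

*Proof.* Keeping the sets $W_v$ fixed, perturb the points so that all distances are positive and distinct and all strict inequalities between distances are preserved. Order each $W_v$ by the new distance from $v$. If $u$ is among its first $\ell$ elements, then every other vertex closer to $v$ than $u$ belongs to $N(v)$ or precedes $u$ in $W_v$. There are fewer than $\ell+k$ such vertices.

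Fix $u$ and consider all such $v$. Repeatedly select the remaining $v$ farthest from $u$, and discard it together with all vertices that are closer to it than $u$ is. Each round discards at most $\ell+k$ vertices. If $v$ is selected before $v'$, then $\operatorname{dist}(v,v')\ge\operatorname{dist}(v,u)\ge\operatorname{dist}(v',u)$, so they form an angle of at least $60^\circ$ at $u$. There are therefore at most $\psi_\delta$ rounds. ∎

A *$p$-sample* contains each vertex independently with probability $p$.

**Lemma 7.** *Let $S$ be a $p$-sample and $T$ an independent $p'$-sample. For $v\in I\subseteq V$, let $g_v\in\{0,1\}$ depend only on $T\cap F_v$, where each vertex lies in at most $\Delta$ of the sets $F_v$. Then $X=\sum_{v\in I}g_v$ and $Y=\sum_{v\in I\cap S}g_v$ satisfy*

$$\operatorname{Var}X\le\Delta\,\mathbb EX,\qquad\operatorname{Var}Y\le(1+p\Delta)\,\mathbb EY.$$

*Proof.* Expand the $g_v$ in the orthonormal $p'$-biased Fourier basis. The coefficient $\hat g_v(U)$ vanishes unless $U\subseteq F_v$. By Cauchy–Schwarz,

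$$\operatorname{Var}X=\sum_{U\ne\emptyset}\Big(\sum_v\hat g_v(U)\Big)^2\le\Delta\sum_v\sum_{U\neq\emptyset}\hat g_v(U)^2\le\Delta\,\mathbb EX.$$

Given $T$, we have $Y\sim\operatorname{Bin}(X,p)$. Thus $\operatorname{Var}Y\le p\,\mathbb EX+p^2\operatorname{Var}X$. ∎

## 3 Upper Bound

The tester looks at the average of $P(x_v)$ for a polynomial $P$ of degree $m$. If all $x_v$ are bounded, this average can be estimated from collisions of one vertex with at most $m$ of its witnesses. The difficulty is that $x_v$ is unbounded in far graphs and $P$ has coefficients of both signs. We show that vertices with many witnesses either cause a rejection by themselves or are negligible.

Choose $\gamma\in(0,1)$ with $(1+4\gamma)\epsilon_m\le\epsilon$. If $m\le s$, let $P=P_m$. If $m=s+1$, let $P$ be a large multiple of $\binom x{s+1}$. Since $f(x)=O(x)$, in both cases we obtain

$$P\le1\text{ on }\{0,\dots,s\},\qquad P(x)\ge(1+4\gamma)f(x)/\epsilon\ \text{ for all integers }x\ge0.\tag{2}$$

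Write $P(x)=\sum_{j=0}^ma_j\binom xj$, and note that $a_m>0$. For a large constant $C$, put

$$p=\max\big\{(C/n)^{1/(m+1)},\ (C\psi_\delta/n)^{1/m},\ Cf^*/n\big\}.$$

If $p$ exceeds a small constant $p_0$, we read the whole graph. Otherwise we run Algorithm 1.

> **Algorithm 1: Tester for approximate $k$-NN graphs**
>
> 1. Draw independent $p$-samples $S$ and $T$. If $|S|+|T|>100pn$, accept.
> 2. Query the out-neighbors of $S$. Query the coordinates of these neighbors and of $S\cup T$.
> 3. For $0\le j\le m$, set $\hat M_j=|\{v\in S:|W_v\cap T|\ge j\}|/(np^{j+1})$.
> 4. Reject if $|W_v\cap T|>s$ for some $v\in S$.
> 5. Reject if $\hat M_m>\binom sm+1$.
> 6. Reject if $\sum_ja_j\hat M_j>1+\gamma$. Otherwise accept.

**Proof of Theorem 1.** The number of queries is $O(\min\{n,pn\})$, as required. Step 1 stops with probability at most $0.02$. We analyze the algorithm without this cutoff and add $0.02$ to its error.

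Assume for now that $f(x)\le\kappa x^{m-1}$ for some constant $\kappa$ and all $x\ge1$. This fails only if $m=1$ and $w$ is unbounded, a case we treat at the end of the section. Set

$$\eta=\frac{\gamma}{1+\sum_j|a_j|},\qquad K=40(s+1),\qquad\alpha=e^{-K}(4m)^{-m}.$$

We choose the remaining constants in the following order.

* Take $\beta>0$ with $2\beta m\le\eta/10$ and $(1+4\gamma)(1-(\kappa+1)\beta/\epsilon)>1+3\gamma$.
* Take an integer $\ell\ge\max\{k,s+1\}$ with $\alpha^2\beta\ell/2>\binom sm+1$.
* Take $C\ge3/\beta$ sufficiently large and $p_0$ sufficiently small.

Call $v$ *light* if $x_v\le2\ell$, *medium* if $2\ell<x_v\le K/p$, and *heavy* otherwise. Let $M_j=\frac1n\sum_{v\text{ light}}\binom{x_v}j$, and let $\hat M_j^{\rm L}$ be the contribution of light vertices to $\hat M_j$. We use two claims, which are proved below.

**Claim 8.** *With probability at least $0.9$, we have $|\hat M^{\rm L}_j-M_j|\le\eta$ for all $j\le m$.*

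**Claim 9.** *If $\sum_{v\text{ medium}}x_v^{m-1}\ge\beta n$, then the condition in Step 5 holds with probability at least $0.8$.*

Suppose the graph is valid. Then all vertices are light, $M_m\le\binom sm$ and $\sum_ja_jM_j\le1$. Step 4 never rejects, and under the event of Claim 8 neither do Steps 5 and 6. If $m=s+1$, then $\hat M_m=0$ and $a_j=0$ for $j<m$, so the tester always accepts.

Suppose the graph is $\epsilon$-far. If there are at least $3/p$ heavy vertices, then $S$ contains one with probability at least $1-e^{-3}$. By Chebyshev's inequality, this vertex has at most $s$ witnesses in $T$ with probability at most $4/K\le0.1$. Thus Step 4 rejects with probability at least $0.8$.

By Claim 9, it remains to consider the case of fewer than $3/p$ heavy vertices and $\sum_{v\text{ medium}}x_v^{m-1}<\beta n$. For $j<m$, the expected contribution of medium and heavy vertices to $\hat M_j$ is at most

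$$\frac1n\sum_{v\text{ medium}}x_v^j+\frac3{np^m}\le2\beta.$$

By Markov's inequality, with probability at least $0.9$ all $m$ of these contributions are at most $\eta$. Their contribution to $a_m\hat M_m$ is nonnegative.

The sum of $f(x_v)$ over medium and heavy vertices is at most $\kappa\beta n+3f^*/p\le(\kappa+1)\beta n$. The sum over all vertices is at least $\epsilon n$. So (2) and the choice of $\beta$ give

$$\sum_ja_jM_j=\frac1n\sum_{v\text{ light}}P(x_v)>1+3\gamma.$$

Together with Claim 8, this shows that with probability at least $0.8$,

$$\sum_ja_j\hat M_j>1+3\gamma-2\eta\sum_j|a_j|\ge1+\gamma,$$

and the tester rejects. ∎

**Analysis of the Light Vertices: Proof of Claim 8.** For $x\le2\ell$, the probability $\Pr[\operatorname{Bin}(x,p)\ge j]$ lies between $\binom xjp^j(1-2\ell p)$ and $\binom xjp^j$. Hence $|\mathbb E\hat M_j^{\rm L}-M_j|\le(2\ell)^{m+1}p_0$.

By Lemma 6, each vertex is a witness of at most $3\ell\psi_\delta$ light vertices. Lemma 7 then gives

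$$\operatorname{Var}\hat M_j^{\rm L}\le\frac{(1+3p\ell\psi_\delta)(2\ell)^m}{np^{m+1}}\le\frac{(1+3\ell)(2\ell)^m}{C}.$$

The claim follows from Chebyshev's inequality and a union bound. ∎

**Analysis of the Medium Vertices: Proof of Claim 9.** We expose $T$ in two rounds, which avoids losing a factor $\psi_\delta$. Couple $T$ with independent $(p/2)$-samples $T_1,T_2$ so that $T\supseteq T_1\cup T_2$. For integers $0\le j\le m$ and $j\le y\le K/p$, we have

$$\Pr[\operatorname{Bin}(y,p/2)\ge j]\ge\binom yj(p/2)^je^{-py}\ge\alpha(2py)^j.\tag{3}$$

For a medium vertex $v$, let $F_v$ consist of the first $\ell$ elements of $W_v$. Let $F'_v=W_v\setminus F_v$, so that $|F'_v|\ge x_v/2\ge m$.

In the first round, let $A$ be the set of medium $v$ with $|F_v'\cap T_1|\ge m-1$. By (3), $\mathbb E|A|\ge\alpha\beta np^{m-1}$. Lemmas 6 and 7 apply with $\Delta=(K+k)\psi_\delta/p$. By Chebyshev's inequality, $|A|\ge\alpha\beta np^{m-1}/2$ except with probability

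$$\frac{4(K+k)\psi_\delta}{\alpha\beta np^m}\le\frac{4(K+k)}{\alpha\beta C}\le0.1.$$

Fix such a $T_1$. In the second round, let $Y$ count the $v\in A\cap S$ with $F_v\cap T_2\ne\emptyset$. By (3), $\mathbb EY\ge\alpha^2\beta\ell np^{m+1}$. Now Lemmas 6 and 7 apply with $\Delta=2\ell\psi_\delta$. So $Y\ge\mathbb EY/2$ except with probability

$$\frac{4(1+2p\ell\psi_\delta)}{\alpha^2\beta\ell np^{m+1}}\le\frac{12}{\alpha^2\beta C}\le0.1.$$

Every vertex counted by $Y$ has at least $m$ witnesses in $T$. Thus $\hat M_m\ge\alpha^2\beta\ell/2>\binom sm+1$. ∎

**Unbounded Weights with $m=1$.** Here $\delta$ is fixed. Use the constants above with $\kappa=1$, and put $B=(s+2)/\alpha$.

Suppose that $\sum_{v\text{ medium}}x_v\ge Bn$. Let $Y$ count the medium $v\in S$ that have a witness in $T$. By (3), $\mathbb EY\ge2(s+2)np^2$. By Lemmas 6 and 7, $\operatorname{Var}Y\le(1+(K+k)\psi_\delta)\,\mathbb EY$. If $C$ is large in terms of $\delta$, then $\hat M_1\ge s+2$ with probability at least $0.8$, and the tester rejects. This replaces Claim 9.

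Otherwise, there are at most $Bn/(2\ell)$ medium vertices, and their values $f(x_v)$ sum to at most $Bn\sup_{x>2\ell}f(x)/x$. Since $f(x)=o(x)$, both quantities are at most $\beta n$ if $\ell$ is chosen large enough. The last case in the proof of Theorem 1 uses only these two facts about medium vertices. ∎

## 4 Lower Bound

Our hard graphs are exact indices of a *subset* of their points, which we call the base. The remaining points have no incoming edges, so a tester can find them only by sampling. They come in small groups, and the group sizes determine the cost. Lemma 5 provides two distributions of group sizes that a small sample cannot tell apart.

**Definition 10 (gadgets).** A *gadget* has $b\ge k+1$ distinct *base points* and $h$ *sites*, which are balls of a sufficiently small radius $\rho$. Filling a site with $Z$ *loose points* means drawing them independently and uniformly from the ball. Every vertex has edges to its $k$ nearest base points other than itself, listed by distance, with ties broken by label.

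* The *ray gadget* (ratio criterion) has $k+1$ base points within distance $\rho$ of the origin. Its sites are centered at $\Lambda,\Lambda^2,\dots,\Lambda^h$ on the first axis, where $\Lambda\ge2$ satisfies $c(1-1/\Lambda)>1$.
* The *fan gadget* (rank criterion) has the same base. Its $h\le\tau_\delta$ sites are centered at unit vectors with pairwise distances greater than $1$.
* The *hub gadget* (rank criterion) has one site, centered at the origin. Its $b\le\tau_\delta$ base points are unit vectors with pairwise distances greater than $1$.

**Lemma 11.** *In a ray or fan gadget, every base vertex has $x_v=0$, and a loose vertex in a site with $Z$ points has $x_v=Z-1$ and cost $f(Z-1)$. In a hub gadget with $Z$ loose points, every base vertex has $x_v=Z$ and cost $f(Z)$, and every loose vertex has $x_v=Z-1$.*

*Proof.* The base vertices of ray and fan gadgets are joined to their true nearest neighbors.

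Consider a loose vertex in the $i$-th site of a ray gadget. Its edges have lengths within $2\rho$ of $\Lambda^i$. The other points in its site are within distance $2\rho$, and all remaining points are at distance at least $\Lambda^i(1-1/\Lambda)-2\rho$. For small $\rho$, its witnesses are exactly the other points in its site. If there are at least $k$ of them, none of its edges is tolerated.

For a loose vertex of a fan or hub gadget, the other points in its site come first in the order of distance, followed by its out-neighbors. For a base vertex of a hub gadget, the $Z$ loose points come first, followed by its out-neighbors. The ranks of the edges are therefore $Z-1+i$ and $Z+i$, respectively, for $i=1,\dots,k$. ∎

The next lemma assembles gadgets into hard instances. Since we want exact thresholds, the padding must use an arbitrarily small fraction of the vertices.

**Lemma 12.** *Fix $\epsilon'>\epsilon$ and integers $z\ge1$ and $d\ge0$. There are constants $\theta,\sigma_0>0$ for which the following holds. Fill the sites of a gadget with independent numbers of points drawn from a distribution $\pi'$ on $\{0,\dots,z\}$. Suppose that the expected number $\sigma$ of vertices satisfies $h\le\sigma\le\theta n$, and that their expected total cost is at least $\epsilon'\sigma$. Then*

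$$\Omega\Big(n\,\big(\sigma/(hn)\big)^{1/(d+1)}\Big)$$

*queries are needed in each of the following cases.*

1. *The tester is arbitrary, $d\ge1$, and some distribution $\pi$ on $\{0,\dots,z\}$ has the same first $d$ moments as $\pi'$ and always yields a valid gadget.*
2. *The tester is one-sided, and the gadget is valid whenever each site holds at most $d$ points.*
3. *The tester is arbitrary, $d=0$ and $\sigma/h\ge\sigma_0$.*

*Proof.* Let $\eta>0$ be a small constant, let $a=\lceil\eta n\rceil$, and take $\theta\le\eta/2$. We define a distribution $\mathcal D(\pi')$ on graphs with $n$ vertices.

Take $g=\lfloor(n-(3k+5)a)/\sigma\rfloor$ copies of the gadget. They have $H=gh\le hn/\sigma\le n$ sites in total, which we fill with independent numbers $Z_1,\dots,Z_H\sim\pi'$ of points. Add $3a$ *parking gadgets*, which are ray or fan gadgets with one site. Place all gadgets so far apart that they do not affect one another. This leaves

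$$Z_0=n-3a(k+1)-gb-\sum_{i=1}^HZ_i$$

*spare* vertices. Choose $Z_0$ parking gadgets uniformly at random and put one loose point in each.

We have $\mathbb EZ_0\in[2a,2.5a]$ and $\operatorname{Var}Z_0\le z^2n$. So $Z_0\in[a,3a]$ except with probability $O(1/n)$. On this exceptional event we output an arbitrary graph, which changes the probabilities below by $O(1/n)$.

For small $\eta$, the expected total cost is at least $\epsilon'g\sigma\ge(\epsilon+\epsilon')n/2$. The gadgets are independent, and each costs at most $(z+1)f(z)\sigma$. The variance of the total cost is thus $O(g\sigma^2)=O(\theta n^2)$. For small $\theta$, the graph is $\epsilon$-far with probability at least $0.99$.

The base points get fixed labels, and we reveal the whole base to the tester. The number $n'\ge2a$ of loose points is fixed, and they get the remaining labels in uniformly random order. No answer contains the label of a loose vertex, and the edges of a vertex are determined by its coordinates. Consequently, any $q$ adaptive queries can be answered from $q$ loose points drawn uniformly without replacement.

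Put $p=\theta_1H^{-1/(d+1)}$ for a sufficiently small constant $\theta_1>0$. We show that $q\le pa$ queries do not suffice, which proves the lemma.

*Case 1.* Since $\pi$ and $\pi'$ have the same mean, $\mathcal D(\pi)$ and $\mathcal D(\pi')$ have the same base. Reveal every loose point independently with probability $p$, in random order. As $pa\ge\theta_1\eta\sqrt n$ and $n'\ge2a$, at least $q$ points are revealed with probability $1-o(1)$. The first $q$ of them simulate the tester.

Let $Y_i\sim\operatorname{Bin}(Z_i,p)$, for $0\le i\le H$, be the numbers of revealed points. Given these numbers, the revealed points have the same law under both distributions. It therefore suffices to compare the two laws of $(Y_0,\dots,Y_H)$.

We first remove the dependence of $Y_0$ on the other counts. By unimodality, the total variation distance between $\operatorname{Bin}(y,p)$ and $\operatorname{Bin}(y+1,p)$ is

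$$p\max_j\Pr[\operatorname{Bin}(y,p)=j]=O(\sqrt{p/y}).$$

Replacing $Y_0$ by an independent $\operatorname{Bin}(\lfloor\mathbb EZ_0\rfloor,p)$ variable thus changes either law by at most

$$O\big((z\sqrt n+1)\sqrt{p/a}\big)+O(1/n)=O\big(z\sqrt{\theta_1/\eta}\big)+O(1/n).$$

After this replacement all counts are independent, and $Y_0$ has the same law in both cases. For $i\ge1$, the generating function of $Y_i$ is

$$\mathbb E\,\xi^{Y_i}=\sum_j\mathbb E\binom{Z_i}j\,p^j(\xi-1)^j.$$

The terms with $j\le d$ agree under $\pi$ and $\pi'$. So the two laws of $Y_i$ differ in $\ell_1$-norm by at most $\sum_{j>d}\binom zj(2p)^j\le3^zp^{d+1}$. Summing over the $H$ sites gives at most $3^z\theta_1$.

For small $\theta_1$, the two views of the tester have total variation distance below $0.1$. But $\mathcal D(\pi)$ is valid and $\mathcal D(\pi')$ is $\epsilon$-far, each with probability at least $0.99$. Hence the tester fails.

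*Case 2.* The probability that $d+1$ of the $q$ drawn points lie in a common one of the $H$ sites is at most

$$H\,2^z(q/n')^{d+1}\le2^z\theta_1\le0.01.\tag{4}$$

Suppose this does not happen. Move all unseen loose vertices to a distant region, and give them their exact $k$-NN edges there. There are at least $a>k$ of them. The resulting graph is valid and agrees with all answers, so a one-sided tester must accept. It thus accepts $\mathcal D(\pi')$ with probability at least $0.98$, a contradiction.

*Case 3.* Take $\sigma_0=2z/\eta$. Then $n'\le\mathbb EZ_0+zH\le3a$. We can therefore put all loose points into uniformly random distinct parking gadgets, which gives a valid graph with the same base. By (4), with probability at least $0.99$ the tester sees only spare vertices in $\mathcal D(\pi')$. Conditioned on this event, its view has the same law as on that valid graph. ∎

The hub gadget needs distances strictly greater than $1$. A spherical cap argument of the kind used in [10] shows that this costs only a constant factor.

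**Lemma 13.** *There is a universal constant $c_0>0$ with $c_0\psi_\delta\le\tau_\delta\le\psi_\delta$.*

*Proof.* The upper bound and the case $\delta=1$ are immediate. For $\delta\ge2$, take $\psi_\delta$ unit vectors with pairwise inner products at most $1/2$. Let $u$ be a uniformly random unit vector and $\xi=1/(2\sqrt\delta)$. Keep the vectors $x$ with $\langle x,u\rangle\in[\xi,1.4\xi]$.

The probability of keeping a given vector is positive for each $\delta$. As $\delta\to\infty$, it tends to the standard Gaussian measure of $[0.5,0.7]$. So some choice of $u$ keeps a $c_0$-fraction of the vectors. After projecting them to $u^\perp$ and normalizing, their pairwise inner products are at most $(1/2-\xi^2)/(1-1.96\xi^2)<1/2$. ∎

Since $\psi_\delta\ge2^{0.2075\delta(1+o(1))}$ [16], it follows that $1-\lambda_\delta$ is exponentially small in $\delta$.

**Proof of Theorem 2.** Let $h$ be the least positive integer with $\epsilon<\frac h{h+k+1}\epsilon_{m-1}$. It exists by hypothesis, and in part (b) we have $h\le\tau_\delta$. Choose $t>s$ such that $\phi=f(t)/P_{m-1}(t)$ satisfies

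$$\epsilon':=\frac{h\,\phi}{h+k+1}>\epsilon.$$

These choices do not depend on $\delta$. Lemma 5 gives distributions $\mu$ and $\nu$ with the same first $m-1$ moments. Here $\mu$ is supported on $\{0,\dots,s\}$, and $\mathbb E_\nu f=\phi$.

*The term $n^{m/(m+1)}$.* Use the ray or fan gadget with $h$ sites. Define $\pi(x+1)=\mu(x)/(x+1)$ and $\pi'(x+1)=\nu(x)/(x+1)$, and put the remaining mass at $0$. For every function $F$,

$$\mathbb E_\pi[Z\,F(Z-1)]=\mathbb E_\mu F,\qquad\mathbb E_{\pi'}[Z\,F(Z-1)]=\mathbb E_\nu F.$$

Taking $F(x)=(x+1)^{j-1}$ for $1\le j\le m$ shows that $\pi$ and $\pi'$ have mean $1$ and the same first $m$ moments. So $\sigma=h+k+1$. By Lemma 11, $\pi$ always yields a valid gadget, and $\pi'$ yields expected cost $h\phi=\epsilon'\sigma$. Case 1 of Lemma 12 with $d=m$ gives $\Omega(n^{m/(m+1)})$.

*The dimension term.* Use the hub gadget with $\pi=\mu$, $\pi'=\nu$, $d=m-1$ and $b=\min\{\tau_\delta,\lfloor\theta n\rfloor-t\}$. We may assume that $b$ exceeds any given constant. Otherwise $\psi_\delta=O(1)$ by Lemma 13, and the first term dominates $Q_m$.

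For large $b$, the expected cost is at least $b\phi\ge\epsilon'(b+t)\ge\epsilon'\sigma$. Apply Case 1 of Lemma 12 if $m\ge2$, and Case 3 if $m=1$. This gives $\Omega(n(b/n)^{1/m})$. By Lemma 13, it equals $\Omega(\min\{n,n^{1-1/m}\psi_\delta^{1/m}\})$.

*One-sided error.* Choose $h$, $t$, the gadgets and the distributions $\pi'$ as for $m=1$. Apply Case 2 of Lemma 12, with $d=s+1$ for the ray or fan gadget and with $d=s$ for the hub gadget. This gives $\Omega(n^{k/(k+1)})$ in part (a) and $\Omega(Q_{s+1})$ in part (b).

*Unbounded weights.* Take the exact $k$-NN graph of the points $2^1,\dots,2^n$ on a line. Choose $j=\lceil\epsilon kn/w(n-1)\rceil$ vertices uniformly at random, which is possible for large $n$. Redirect one edge of each to its farthest vertex. The new edges have rank $n-1$, so the graph is $\epsilon$-far. A run of $q$ queries on the original graph touches a chosen vertex with probability at most $qj/n$. Hence $q\ge n/(3j)=\Omega(\min\{n,w(n-1)\})$. ∎

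## 5 Explicit Thresholds

We now evaluate the bounds for concrete criteria. In this section $\delta$ is fixed.

**Approximate Distances: Proof of Corollary 3.** Let $E_m$ be the least uniform error with which a polynomial of degree at most $m$ approximates AND on $\{0,1\}^k$. By symmetrization [11], this is also the least error of a univariate polynomial of degree at most $m$ approximating $\mathbf 1[x=k]$ on $\{0,\dots,k\}$. We show that $\epsilon_m=2E_m$.

Both sides vanish for $m=k$. For $m<k$, we have $E_m>0$, and Lemma 5 gives $\epsilon_m=1/P_m(k)$. The polynomial $(P_m-1/2)/P_m(k)$ has error $\epsilon_m/2$. Conversely, suppose $R$ has error $E_m$. Then $(R+E_m)/(2E_m)$ maps $\{0,\dots,k-1\}$ into $[0,1]$ and is at least $1/(2E_m)$ at $k$. Hence $P_m(k)\ge1/(2E_m)$.

For $\epsilon\in(0,1)\setminus\{\epsilon_1,\dots,\epsilon_{k-1}\}$, we therefore have $\epsilon_D<\epsilon<\epsilon_{D-1}$. Apply Theorems 1 and 2(a) with $m=D$. For one-sided error, use Theorem 1 with $m=k$ and the second statement of Theorem 2(a). ∎

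For $k\ge2$, we have $P_1(x)=x/(k-1)$. So $O(\sqrt n)$ queries are insufficient whenever $\epsilon<1-1/k$. At the other end, (1) gives $P_{k-1}(k)=\sum_{i\equiv k-1\ (\mathrm{mod}\ 2)}\binom ki=2^{k-1}$. Thus two-sided error lowers the exponent for $\epsilon>2^{1-k}$, and it does not for $\epsilon<2^{1-k}$.

The experiments in [8], which test the exact property, use $k=10$ and distances around $0.01$. For these parameters, two calculations determine $D$.

* Interpolation at the nodes $0,1,2,4,5,7,8,9$ has positive coefficients $25/7$, $15$, $120/7$ and $45/7$ at the point $10$. So $P_7(10)\le295/7<100$.
* The polynomial interpolating the values $1,0,1,0,1,1,0,1,0,1$ at $0,\dots,9$ is symmetric about $9/2$, so its degree is at most $8$. Its value at $10$ is $126$. So $P_8(10)>100$.

Hence $D=8$, and the query complexity is $\Theta(n^{8/9})$.

**The $(k+1)$-st Versus the $k^2$-th Neighbor.** For the example raised in [8], take $k\ge2$, $s=1$ and $w(r)=\mathbf 1[r\ge k^2]$. Then $P_1(x)=x$, and $f(x)/x$ is largest at $x=k^2-1$. So $\epsilon_0=1$ and $\epsilon_1=1/(k^2-1)$, and the query complexity is as follows.

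| Range of $\epsilon$ | Two-sided error | One-sided error |
|---|---|---|
| $1/(k^2-1)<\epsilon<\lambda_\delta$ | $\Theta(\sqrt n)$ | $\Theta(n^{2/3})$ |
| $0<\epsilon<\lambda_\delta/(k^2-1)$ | $\Theta(n^{2/3})$ | $\Theta(n^{2/3})$ |

**Graded Weights.** Suppose that no defect is tolerated, so $s=0$, and let $w(r)=\max\{0,r-k\}^\zeta$ for some $\zeta>0$. For every $\epsilon>0$, the query complexity is $\Theta(n^{\max\{1/2,\zeta\}})$ if $\zeta<1$, and $\Theta(n)$ if $\zeta\ge1$. The $\sqrt n$ bound thus extends exactly up to square-root weights.

## 6 Conclusion

We have determined how far the $\sqrt n$ bound for testing $k$-NN graphs extends to context-sensitive distances. In fixed dimension, weighting defects preserves the bound exactly when the weights are $O(\sqrt r)$ at rank $r$. Tolerating defects raises the exponent through the values $2/3,3/4,\dots$ as $\epsilon$ decreases, at thresholds given by polynomial approximation.

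Some questions remain. For the rank criterion, our bounds do not determine the exponent inside the windows $[\lambda_\delta\epsilon_m,\epsilon_m]$, which are narrow only when $\tau_\delta$ is large compared with $k$. For the ratio criterion, we do not determine the complexity at the thresholds themselves, nor the optimal dependence on $\delta$. Finally, we have not optimized the constants, and bounds that are uniform in a growing $k$ would be of interest.

## References

1. M. Aumüller, E. Bernhardsson, A. Faithfull. ANN-Benchmarks: A benchmarking tool for approximate nearest neighbor algorithms. *SISAP*, 2017. arXiv:1807.05614.
2. O. Ben-Zwi, O. Lachish, I. Newman. Lower bounds for testing Euclidean minimum spanning trees. *Information Processing Letters*, 2007.
3. H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
4. E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
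5. A. Czumaj, P. Peng, C. Sohler. Relating two property testing models for bounded degree directed graphs. *STOC*, 2016.
6. A. Czumaj, C. Sohler. Testing Euclidean minimum spanning trees in the plane. *ACM Transactions on Algorithms*, 2008.
7. A. Czumaj, C. Sohler. Sublinear time approximation of the cost of a metric $k$-nearest neighbor graph. *SODA*, 2020.
8. H. Fichtenberger, D. Rohde. A theory-based evaluation of nearest neighbor models put into practice. *NeurIPS*, 2018. arXiv:1810.05064.
9. F. Hellweg, C. Sohler. Property testing in sparse directed graphs: Strong connectivity and subgraph-freeness. *ESA*, 2012.
10. G. A. Kabatiansky, V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problemy Peredachi Informatsii*, 1978.
11. M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
12. P. Peng, Y. Wang. An optimal separation between two property testing models for bounded degree directed graphs. *ICALP*, 2023. arXiv:2305.13089.
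13. S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.
14. P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.
15. Y. Wu, P. Yang. Sample complexity of the distinct elements problem. arXiv:1612.03375.
16. A. D. Wyner. Capabilities of bounded discrepancy decoding. *Bell System Technical Journal*, 1965.
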